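\documentclass[onecolumn]{autart}
\usepackage{amsmath,amssymb}
\usepackage{bm}
\newtheorem{hyp}{\bf Assumption}

\begin{document}
\begin{frontmatter}

\title{Approaching the best decay rate of exponentially controllable systems by MPC with power-law weighting profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note asks how fast Model Predictive Control (MPC) converges when stage $i$ of a horizon of length $N$ is weighted by $(i/N)^m$ and no terminal constraint is used. The plant is assumed to be locally exponentially controllable in terms of the stage cost, and the initial states to be steerable close to the origin in bounded time. As $m\to\infty$ with $m/N\to0$, the closed-loop decay rate is shown to tend to the best rate that any controller can achieve, although the weights contain no information on the plant. Neither condition on $m$ can be dropped. For a controllability bound with overshoot $C>1$, the worst-case fraction of the decay exponent that is lost is asymptotic to $\kappa(C)/\sqrt m$, with an explicit $\kappa$. If this bound is global and its exponent is only known to lie in an interval, every positive profile has a worst-case loss of order at least $1/\sqrt N$. The power law attains this order, with a constant that becomes optimal as the overshoot and the ratio of the end points of the interval grow.
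\end{abstract}

\end{frontmatter}

\section{Introduction}
MPC without terminal constraints is stabilizing under a controllability assumption as soon as the horizon is long enough \cite{Grimm2005}. The linear programming analysis of \cite{Grune2009,Grune2010} made this statement tight for uniform weights and quantified the effect of a weight on the last stage. It was extended to detectable stage costs and general terminal costs in \cite{Kohler2023}. Weighting the terminal cost \cite{Limon2006} or a whole final block of stages \cite{Perez2026} enlarges the certified region of attraction.

A different shape was proposed by Alamir \cite{Alamir2018}, who weights stage $i$ by $(i/N)^m$. If the origin is reachable in $N$ steps and the stage cost is a local control-Lyapunov function, every large $m$ is stabilizing. Polynomial time weights have long been used to shape transients \cite{Graham1953}, and stability under general time-dependent infinite-horizon costs is studied in \cite{Benahmed2023}. The proof in \cite{Alamir2018}, however, only uses the steepness of the profile. One may therefore wonder whether the power law itself has any merit.

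We show that it does, and that the merit lies in the speed of convergence. The classical way to obtain fast decay is to use geometric weights \cite{Anderson1969}, which for switched linear systems also characterize the best stabilization rate \cite{Hu2011}. Their ratio must be matched to the plant: to obtain a rate $\sigma$ one uses weights close to $\sigma^{-i}$, and the best $\sigma$ of a nonlinear system is rarely known. A power law with $1\ll m\ll N$ needs no such matching. Whatever $\sigma$ is, it is nearly proportional to $\sigma^{-i}$ on a long stretch of the horizon around $i=m/\ln(1/\sigma)$, and this stretch turns out to govern the closed loop.

Three results are proved.
\begin{enumerate}
\item Under a global controllability bound $C\sigma^i$, the worst-case decay rate of every log-concave profile is given by an explicit formula. A single planar plant attains it for all these profiles and all horizons (Lemmas \ref{lemup} and \ref{lemlow}).
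\item Under a local bound and a reachability condition, the power law approaches the best rate of the plant when $m\to\infty$ and $m/N\to0$. Both conditions are necessary for this to hold for every plant, and the sharp worst-case loss is computed (Proposition \ref{propuniv}). The stage cost need not be a control-Lyapunov function.
\item Under a global bound with $C>1$ and with $\sigma$ ranging over an interval, no positive profile does better asymptotically by more than a constant factor. The factor tends to one for large overshoots and wide intervals (Proposition \ref{propminimax}).
\end{enumerate}
In contrast, uniform weights, terminal weights, weighted final blocks and unmatched geometric weights stay away from the best rate in the worst case, however long the horizon is (Remark \ref{remother}).

Section \ref{secpb} sets up the problem and Section \ref{secass} lists the assumptions. The results and their proofs are in Section \ref{secmain}.

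\section{Problem statement}\label{secpb}
The plant is
\begin{equation}
x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^{n_x},\quad u_k\in\mathbb U,
\end{equation}
where $f$ is continuous and $\mathbb U$ is compact. The stage cost $\ell(x)$ is continuous, positive definite and radially unbounded. We write $\bm x_i^{\bm u}(x)$ for the state reached from $x$ after $i$ steps of the control sequence $\bm u$.

A \emph{profile} is a vector $w\in(0,\infty)^N$. It defines the optimal cost
\begin{equation}\label{cost}
J^*(x):=\min_{\bm u\in\mathbb U^N}\ \sum_{i=1}^N w_i\,\ell(\bm x_i^{\bm u}(x)).
\end{equation}
A closed-loop trajectory is obtained by applying, at each instant, the first input of any minimizer. The profile of \cite{Alamir2018} is $w^{m,N}_i:=(i/N)^m$, with $m\in\mathbb N$.

Let $\mathbb X$ be a compact neighborhood of the origin. The \emph{decay rate} $r(w)$ is the infimum of the numbers $r>0$ for which there is an $M$ such that
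\begin{equation}
\ell(x_k)\le M r^k\ell(x_0)\qquad\text{for all }k\ge0
\end{equation}
along every closed-loop trajectory with $x_0\in\mathbb X$. If $r(w)<1$, the origin is asymptotically stable and attracts $\mathbb X$. Our purpose is to compare $r(w^{m,N})$ with the best rate the plant allows, and with the rates given by other profiles.

\subsection{Notation}
Let $B_\ell(\rho):=\{x:\ell(x)\le\rho\}$. Given a profile $w$ and constants $C\ge1$ and $\sigma\in(0,1)$, put $D:=C-1$, $\mu:=\ln(1/\sigma)$ and
\begin{gather}
W:=\sum_{i=1}^Nw_i\sigma^i,\qquad p_j:=\frac{w_j\sigma^j}{W},\qquad S_j:=\sum_{i=j}^Np_i,\qquad h_j:=\frac{p_j}{S_j},\\
t_j:=\frac{h_j}{C-Dh_j},\qquad F_j:=\prod_{i=1}^{j-1}(1-t_i),\qquad H:=\sum_{j=1}^NF_jt_jh_j .
\end{gather}
Thus $p$ is a probability distribution on the horizon, with tail $S$ and hazard rate $h$. Since $h_N=t_N=1$, the numbers $F_jt_j=F_j-F_{j+1}$ sum to one, so $H$ is an average of the $h_j$. The central quantity is
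\begin{equation}\label{defR}
R(w):=\frac{C\sigma}{C-DH}\in[\sigma,C\sigma].
\end{equation}

A few elementary facts are used repeatedly. With $S_{N+1}=0$, one has
\begin{equation}\label{ident}
p_j+CS_{j+1}=S_j(C-Dh_j),\qquad 1-t_j=\frac{C(1-h_j)}{C-Dh_j}.
\end{equation}
Moreover $h_j/C\le t_j\le h_j$, and the weighted arithmetic-geometric mean inequality gives $(C-Dh_j)/C\ge(1-h_j)^{D/C}$. As $S_j=\prod_{i<j}(1-h_i)$, it follows that
\begin{equation}\label{elem}
S_j\le F_j\le S_j^{1/C},\qquad H\ge\frac{S_jh_j^2}{C}\ge\frac{p_j^2}{C}.
\end{equation}
For small $h_i$ one has $t_i=(1+O(h_i))h_i/C$, so that
\begin{equation}\label{small}
\max_{i<j}h_i\le\varepsilon\le\tfrac12\quad\Longrightarrow\quad \ln F_j=\frac{1+O(\varepsilon)}{C}\ln S_j .
\end{equation}
If $w$ is log-concave, that is, if $w_{i+1}/w_i$ is nonincreasing, then $1/h_j=\sum_{k=0}^{N-j}\sigma^kw_{j+k}/w_j$ shows that $h_j$ is nondecreasing. This applies to $w^{m,N}$.

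Finally, let $\varphi$ be the standard Gaussian density, $Q(z):=\int_z^\infty\varphi$ and $\chi:=\varphi/Q$. Define
\begin{equation}\label{defkappa}
\kappa(C):=\frac{C-1}{C^2}\int_{\mathbb R}Q(z)^{1/C}\chi(z)^2\,dz,\qquad
\bar\kappa(C):=(C-1)\sqrt{\frac{\pi}{2C}} .
\end{equation}

\section{The required assumptions}\label{secass}
The first assumption asks only for approximate reachability of the origin.
\begin{hyp}\label{assreach}
For each $\rho>0$ there is an integer $N_\rho$ such that every $x\in\mathbb X$ can be steered into $B_\ell(\rho)$ in at most $N_\rho$ steps.
\end{hyp}
The second is a local form of the exponential controllability used in \cite{Grune2009,Grune2010}.
\begin{hyp}\label{assexp}
There are $\bar\rho>0$, $C\ge1$ and $\sigma\in(0,1)$ such that each $x\in B_\ell(\bar\rho)$ admits a control sequence $\bm u$ with
\begin{equation}\label{expc}
\ell(\bm x_i^{\bm u}(x))\le C\sigma^i\ell(x)\qquad\text{for all }i\ge0 .
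\end{equation}
\end{hyp}
We say that Assumption \ref{assexp} holds \emph{globally} if $\bar\rho=\infty$ is allowed, in which case it implies Assumption \ref{assreach}. The control-Lyapunov condition of \cite{Alamir2018} corresponds to $C=1$.

The \emph{best rate} $\sigma^*\in[0,1)$ of the plant is the infimum of the $\sigma$ for which Assumption \ref{assexp} holds with some $\bar\rho$ and $C$. No controller has a smaller decay rate, since the inputs that it generates can be used in (\ref{expc}). In particular, $r(w)\ge\sigma^*$ for every $w$.

\section{Main results}\label{secmain}
The first lemma uses the candidate sequences of \cite{Grune2009}, which follow the previous optimal solution for a while and then switch to (\ref{expc}). The point is to find the right average of these candidates.

\begin{lem}\label{lemup}
Let Assumption \ref{assexp} hold and suppose that $h_1\le\dots\le h_N$. Let $n\in\{0,\dots,N-1\}$ be such that $p_1\le\dots\le p_n$ and $\delta:=\sum_{j=1}^nh_j<1$. If an optimal trajectory $x_1^*,\dots,x_N^*$ starting from $x$ satisfies $x_i^*\in B_\ell(\bar\rho)$ for all $i>n$, then
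\begin{equation}\label{decrease}
J^*(x_1^*)\le\frac{C\sigma}{C-DH-\delta}\,J^*(x).
\end{equation}
In particular, if Assumption \ref{assexp} holds globally, then $r(w)\le R(w)$.
\end{lem}
{\sc Proof.} Put $\lambda_i:=\sigma^{-i}\ell(x_i^*)$, so that $J^*(x)=W\sum_ip_i\lambda_i$. For $n\le j<N$, start from $x_1^*$, follow the optimal trajectory up to $x_{j+1}^*$ and then use (\ref{expc}). This gives
\begin{equation}\label{defK}
J^*(x_1^*)\le\sigma WK_j,\qquad K_j:=\sum_{i=1}^jp_i\lambda_{i+1}+CS_{j+1}\lambda_{j+1}.
\end{equation}

To construct the multipliers, let $H_N:=1$ and $H_j:=t_jh_j+(1-t_j)H_{j+1}$, so that $H_1=H$. The number $H_{j+1}$ is an average of $h_{j+1},\dots,h_N$. It is therefore at least $h_j$, and so $H_j\le H_{j+1}$. Hence $c_j:=C-DH_j$ is nonincreasing, with $c_N=1$ and
\[
c_j=t_j(C-Dh_j)+(1-t_j)c_{j+1}=h_j+(1-t_j)c_{j+1}.
\]
Put $P_0:=c_1$ and $P_j:=c_j-h_j$ for $j\ge1$. Then $C\ge P_0\ge\dots\ge P_N=0$. With $p_0=t_0=0$ one has $P_{i-1}=(1-t_{i-1})c_i$, and (\ref{ident}) yields
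\begin{equation}\label{Pid}
P_{i-1}(p_{i-1}+CS_i)=CS_ic_i,\qquad 1\le i\le N.
\end{equation}

Consider now $\sum_{j=n}^{N-1}(P_j-P_{j+1})K_j$. For $i>n$, by (\ref{Pid}), the coefficient of $\lambda_i$ in this sum is
\[
P_{i-1}p_{i-1}+(P_{i-1}-P_i)CS_i=CS_i(c_i-P_i)=Cp_i .
\]
For $i\le n$ it is $P_np_{i-1}\le Cp_i$. Thus (\ref{defK}) gives $P_nJ^*(x_1^*)\le C\sigma J^*(x)$. Since $P_{j-1}\le c_j=P_j+h_j$, one has $P_n\ge P_0-\delta=C-DH-\delta>0$. This proves (\ref{decrease}).

In the global case, take $n=0$. Along the closed loop,
\[
w_1\ell(x_{k+1})\le J^*(x_k)\le R(w)^kJ^*(x_0)\le R(w)^kCW\ell(x_0),
\]
so $r(w)\le R(w)$. $\hfill\Box$

The next lemma shows that $R(w)$ is actually attained. Tightness examples for uniform weights go back to \cite[Theorem 5.3]{Grune2009}. Here one plant serves for all profiles. It lets the controller postpone its plan by one step, and the controller does so forever.

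\begin{lem}\label{lemlow}
For each $C\ge1$ and $\sigma\in(0,1)$ there is a continuous plant on $\mathbb R^2$, with $\mathbb U=\{0,1,2\}$, $\ell(x)=\|x\|^2$ and $\mathbb X=B_\ell(1)$, that satisfies Assumption \ref{assexp} globally, has $\sigma^*=\sigma$, and obeys
\[
r(w)\ge R(w)\qquad\text{for every horizon $N$ and every profile $w$.}
\]
\end{lem}
{\sc Proof.} Let $g$ be a continuous map from the Cantor set $\Gamma$ onto $[1,C]$. The space of sequences $\omega=(\omega_0,\omega_1,\dots)$ in $\Gamma$ is again a Cantor set, on which the shift $\omega\mapsto\omega':=(\omega_1,\omega_2,\dots)$ is continuous. Embed two disjoint copies $\{a_\omega\}$ and $\{b_\omega\}$ of this space in the unit circle, and pick a point $y_*$ of the circle outside both. Let $\phi$ be a continuous map from the circle to $[1,C]$ that equals $C$ on both copies and $1$ at $y_*$. Define
\begin{align*}
f(y,0)&=\sqrt{\sigma\phi(y)}\;y_*\quad(\|y\|=1), & f(y_*,1)=f(y_*,2)&=\sqrt\sigma\;y_*,\\
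f(a_\omega,1)=f(b_\omega,1)&=\sqrt{\sigma g(\omega_1)}\;b_{\omega'}, & f(b_\omega,2)&=\sqrt{\sigma C}\;y_*,\\
f(a_\omega,2)&=\sqrt{\sigma g(\omega_0)}\;a_\omega .
\end{align*}
Extend $f(\cdot,1)$ and $f(\cdot,2)$ continuously to the circle by Tietze's theorem, and then extend $f$ to the plane by positive homogeneity in $x$.

The constant input $0$ satisfies (\ref{expc}) everywhere. On the ray of $y_*$, every input multiplies $\ell$ by $\sigma$. Hence $\sigma^*=\sigma$, which settles the case $C=1$.

Let $C>1$, so that $1<R(w)/\sigma\le C$. Take any $g_0\in[1,R(w)/\sigma)$ and choose $\omega$ with
\[
g(\omega_0)=g_0,\qquad g(\omega_j)=\frac{C}{C-Dh_j}\quad(1\le j\le N).
\]
Put $\lambda_i:=\prod_{j=1}^{i-1}g(\omega_j)$ and consider (\ref{cost}) at $x=a_\omega$.

A control sequence that does not begin with $2$ begins with exactly $j$ ones, for some $0\le j\le N$. If $j<N$, the next input multiplies $\ell$ by $C\sigma$ and sends the state to the ray of $y_*$. The cost is therefore $WK_j$, with $K_j$ as in (\ref{defK}). By (\ref{ident}),
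\[
K_j-K_{j-1}=S_j\bigl[(C-Dh_j)\lambda_{j+1}-C\lambda_j\bigr]=0 ,
\]
so all these sequences cost $WK_0=WC$.

On the other hand, (\ref{ident}) gives $S_i\lambda_i=F_i$. The sequence $(2,1,\dots,1)$ thus costs
\[
g_0W\sum_ip_i\lambda_i=g_0W\sum_iF_it_i(C-Dh_i)=g_0W(C-DH)<WC .
\]
Every minimizer therefore begins with $2$. By homogeneity the same holds on the whole ray of $a_\omega$, and the closed loop satisfies $\ell(x_k)=(\sigma g_0)^k$. Letting $g_0$ increase to $R(w)/\sigma$ completes the proof. $\hfill\Box$

By these two lemmas, $R(w)$ is the exact worst-case rate of any log-concave profile under a global controllability bound. We now evaluate it for the power law.

\begin{lem}\label{lemasym}
Fix $C$ and let $m\to\infty$. Let $N$ and $\mu$ depend on $m$ in such a way that $\mu$ stays in a compact subset of $(0,\infty)$ and $\liminf\mu N/m>1$. Then the profile $w^{m,N}$ satisfies
\begin{equation}\label{asym}
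\frac DC\,H=\bigl(\kappa(C)+o(1)\bigr)\frac{\mu}{\sqrt m}.
\end{equation}
Moreover, $\kappa(C)\le\bar\kappa(C)$.
\end{lem}
{\sc Proof.} Put $\nu:=m/\mu$, $\tau:=\sqrt m/\mu$ and $z_j:=(j-\nu)/\tau$. Then
\begin{equation}\label{psi}
w_j\sigma^j=\Bigl(\frac{\nu}{eN}\Bigr)^m\psi_m(z_j),\qquad
\psi_m(z):=\Bigl(1+\frac z{\sqrt m}\Bigr)^me^{-z\sqrt m}.
\end{equation}
The function $\psi_m$ is log-concave on $z>-\sqrt m$, has its maximum $1$ at $z=0$, and tends to $e^{-z^2/2}$ locally uniformly. Hence $\psi_m(z)\le e^{-|z|/3}$ for $|z|\ge1$ when $m$ is large. Also $z_1\to-\infty$ and, eventually, $z_N\ge\epsilon\sqrt m$ for some $\epsilon>0$.

Fix $A\ge1$. Riemann sums give $\sum_j\psi_m(z_j)\sim\tau\sqrt{2\pi}$ and, uniformly for $|z_j|\le A$,
\[
S_j=Q(z_j)+o(1),\qquad \tau h_j=\chi(z_j)+o(1).
\]
As $h$ is nondecreasing, (\ref{small}) then gives $F_j=Q(z_j)^{1/C}+o(1)$ on the same range. The terms with $|z_j|\le A$ therefore contribute
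\[
\frac1C\int_{-A}^AQ^{1/C}\chi^2\,dz+o(1)
\]
to $\tau H$. The terms with $z_j<-A$ contribute at most $\chi(-A)+o(1)$, because $h$ is nondecreasing and $\sum_jF_jt_j=1$.

For $z_j>A$, (\ref{elem}) gives $F_j\le S_j^{1/C}=O(e^{-z_j/(3C)})$. For $i\ge\nu$ one has
\[
\ln\frac{p_i}{p_{i-1}}\ge\frac mi-\mu\ge-\frac{z_i}{\tau}.
\]
If $j\le N-\tau$, it follows that $p_{j+k}\ge p_j/e$ for all integers $0\le k\le\tau/(1+z_j)$, and hence that $\tau t_j\le\tau h_j\le e(1+z_j)$. These indices contribute
\[
O\Bigl(\frac1\tau\sum_{z_j>A}(1+z_j)^2e^{-z_j/(3C)}\Bigr)
\]
to $\tau H$, which is small for large $A$, uniformly in large $m$. The indices $j>N-\tau$ have $z_j>z_N-1$. Since $\sum_{i\ge j}F_it_i=F_j$, they contribute $O(\tau e^{-z_N/(3C)})=o(1)$. Letting $A\to\infty$ proves (\ref{asym}).

For the last claim, let $\xi$ be a standard Gaussian variable, so that $\chi=\mathbb E[\xi\mid\xi>z]$. Jensen's inequality gives
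\[
e^{\chi^2}\le\mathbb E[e^{\chi\xi}\mid\xi>z]\le e^{\chi^2/2}/Q,
\]
so $\chi^2\le2\ln(1/Q)$. The substitution $y=Q^{1/C}$ in (\ref{defkappa}) then yields
\[
\kappa(C)=\frac DC\int_0^1\chi\,dy\le\frac DC\int_0^1\sqrt{2C\ln(1/y)}\,dy=\bar\kappa(C),
\]
as claimed. $\hfill\Box$

\begin{prop}[Convergence to the best rate]\label{propuniv}
Consider a sequence of pairs $(m,N)$.
\begin{enumerate}
\item Let a plant satisfy Assumptions \ref{assreach} and \ref{assexp}. If $m\to\infty$ and $\limsup m/N<\ln(1/\sigma)$, then
\begin{equation}\label{main}
r(w^{m,N})\le\sigma^{\,1-(\kappa(C)+o(1))/\sqrt m}.
\end{equation}
Equality holds for the plant of Lemma \ref{lemlow}.
\item One has $r(w^{m,N})\to\sigma^*$ for every plant satisfying Assumptions \ref{assreach} and \ref{assexp} if and only if $m\to\infty$ and $m/N\to0$.
\end{enumerate}
\end{prop}
{\sc Proof.} (1) There is an $\eta$, independent of the profile, such that
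\begin{equation}\label{eta}
J^*(x)\le\eta W\ell(x)\qquad\text{for all }x\in\mathbb X .
\end{equation}
For $x\in B_\ell(\bar\rho)$ this follows from (\ref{expc}). Otherwise, steer $x$ into $B_\ell(\bar\rho)$ in at most $N_{\bar\rho}$ steps and then use (\ref{expc}). By compactness, the stage cost at time $i$ is at most $\sigma^i$ times a constant independent of $x$. Since $\ell(x)>\bar\rho$, this gives (\ref{eta}).

Use the notation of (\ref{psi}) and take $n:=\lfloor\nu/2\rfloor$. The sequence $p_j$ increases up to $j=n$, and $\psi_m(z_j)\le(\sqrt e/2)^m$ for $j\le n$. Hence $\delta\le(1-S_{n+1})/S_{n+1}$ is exponentially small in $m$. By Lemma \ref{lemasym}, the factor in (\ref{decrease}) is
\[
r_m:=\frac{\sigma}{1-DH/C-\delta/C}=\sigma^{\,1-(\kappa(C)+o(1))/\sqrt m},
\]
which is less than one for large $m$.

It remains to check that Lemma \ref{lemup} applies along the closed loop. By (\ref{eta}), the set
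\[
\mathcal S:=\{x:J^*(x)\le\eta W\textstyle\max_{\mathbb X}\ell\}
\]
contains $\mathbb X$. For $i>n$ one has $w_i\ge(\nu/(2N))^m$, while $W=O(\tau)(\nu/(eN))^m$ by (\ref{psi}). Thus, for large $m$, every optimal trajectory starting from $x\in\mathcal S$ satisfies
\[
\ell(x_i^*)\le\frac{J^*(x)}{w_i}=O(\tau)\Bigl(\frac2e\Bigr)^m\le\bar\rho\qquad(i>n).
\]
So (\ref{decrease}) holds on $\mathcal S$, this set is invariant, and for $x_0\in\mathbb X$
\begin{equation}\label{prefactor}
w_1\ell(x_{k+1})\le J^*(x_k)\le r_m^k\,\eta W\ell(x_0).
\end{equation}
This proves (\ref{main}). The equality follows from Lemmas \ref{lemlow} and \ref{lemasym}.

(2) If $m\to\infty$ and $m/N\to0$, part (1) applies to every $\sigma\in(\sigma^*,1)$, with its own $C$ and $\bar\rho$. Hence $\limsup r(w^{m,N})\le\sigma^*$, while $r(w^{m,N})\ge\sigma^*$ always holds.

Conversely, suppose that $m\le\bar m$ along a subsequence. For any $\sigma$ one then has $p_1\ge\sigma/\sum_{i\ge1}i^{\bar m}\sigma^i$. Suppose instead that $m/N\ge\epsilon>0$ along a subsequence, and choose $\sigma$ with $\mu<\epsilon$. Then $p_i/p_{i-1}\ge e^{m/i-\mu}\ge e^{\epsilon-\mu}$, so $p_N\ge1-e^{\mu-\epsilon}$. In both cases (\ref{elem}) keeps $H$ away from zero. For any $C>1$, the rate of the plant of Lemma \ref{lemlow} then stays away from $\sigma=\sigma^*$ along the subsequence. $\hfill\Box$

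Could another shape use a given horizon more efficiently? Fix $C>1$ and $0<\mu_0<\mu_1$. Let $\mathcal L(w)$ be the infimum of the numbers $L$ such that $r(w)\le\sigma^{1-L}$ for every $\sigma=e^{-\mu}$ with $\mu\in[\mu_0,\mu_1]$ and every plant that satisfies Assumption \ref{assexp} globally with constants $(C,\sigma)$. This is the worst-case fraction of the decay exponent that $w$ loses. Put
\begin{equation}
\beta(C):=\sup_{0<\alpha<1}\alpha^{3/2}(1-\alpha)^{\frac1{C(1-\alpha)}} .
\end{equation}
Taking $\alpha=2/5$ shows that $\beta(C)>1/10$, and $\beta(C)\to1$ as $C\to\infty$.

\begin{prop}[Comparison with all profiles]\label{propminimax}
For $\theta\in(0,1)$ and $m=\lfloor\theta\mu_0N\rfloor$, the power law satisfies
\begin{equation}\label{mmup}
\lim_{N\to\infty}\sqrt{\mu_0N}\,\mathcal L(w^{m,N})=\frac{\kappa(C)}{\sqrt\theta}\le\frac{\bar\kappa(C)}{\sqrt\theta},
\end{equation}
whereas
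\begin{equation}\label{mmlow}
\liminf_{N\to\infty}\sqrt{\mu_0N}\inf_{w\in(0,\infty)^N}\mathcal L(w)\ge\beta(C)\sqrt{1-\frac{\mu_0}{\mu_1}}\;\bar\kappa(C).
\end{equation}
The ratio of the two bounds tends to one as $\theta\to1$, $C\to\infty$ and $\mu_1/\mu_0\to\infty$.
\end{prop}
{\sc Proof.} By Lemmas \ref{lemup} and \ref{lemlow}, $\mathcal L(w^{m,N})$ is the maximum over $\mu\in[\mu_0,\mu_1]$ of $-\mu^{-1}\ln(1-DH/C)$. Lemma \ref{lemasym}, in which $\mu$ may depend on $m$, gives (\ref{mmup}).

For an arbitrary profile, Lemma \ref{lemlow} gives
\begin{equation}\label{LH}
\mathcal L(w)\ge\frac1\mu\ln\frac{R(w)}{\sigma}\ge\frac DC\,\frac H\mu\qquad\text{for all }\mu\in[\mu_0,\mu_1].
\end{equation}
To prove (\ref{mmlow}), it suffices to consider sequences of profiles with $N\to\infty$ and $\mathcal L(w)=O(N^{-1/2})$. Then $H=O(N^{-1/2})$. This estimate and all those below are uniform in $\mu\in[\mu_0,\mu_1]$. Fix $A>0$ and $\alpha\in(0,1)$, and put $\bar s:=\mu A/\sqrt N$.

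\emph{Step 1: a lower bound on $H$ in terms of the tail $S$.} Let $\hat S$ be the least log-concave majorant of $S$ on $\{1,\dots,N\}$, and set $\hat S_{N+1}=0$. The slopes $\ln(\hat S_j/\hat S_{j+1})$ are nonnegative and nondecreasing, and the last one is infinite. For $s>0$, let $j(s)$ be the first index whose slope exceeds $s$. This index maximizes $\hat S_je^{sj}$. It is an end point or a corner of $\ln\hat S$, so $\hat S_{j(s)}=S_{j(s)}$. Consequently, it also maximizes $S_je^{sj}$.

Put $G_j:=S_j^{1/C}$, $\hat G_j:=\hat S_j^{1/C}$ and
\[
I:=\int_0^{\bar s}G_{j(s)}\,ds,\qquad
d_j:=\min\Bigl\{\bar s,\ \ln\frac{\hat S_j}{\hat S_{j+1}}\Bigr\}=\int_0^{\bar s}\mathbf 1_{\{j(s)\le j\}}\,ds .
\]
One has $\hat G_j-\hat G_{j+1}\ge\hat G_j(1-e^{-d_j/C})\ge e^{-\bar s}G_jd_j/C$. Therefore
\begin{equation}\label{quad}
\frac1C\sum_{j=1}^NG_jd_j^2\le e^{\bar s}\sum_{j=1}^N(\hat G_j-\hat G_{j+1})d_j=e^{\bar s}I .
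\end{equation}

Let $q$ be the last index with $S_q\ge N^{-1/4}$. For $j\le q$, (\ref{elem}) gives $h_j=O(N^{-1/8})$. On this range, (\ref{small}) and $|\ln S_j|\le\ln N$ yield $F_j=(1+o(1))G_j$. Likewise, $G_j-G_{j+1}=(1+o(1))G_jh_j/C$. Using $t_j\ge h_j/C$, the inequality $h_j^2\ge2h_jd_j-d_j^2$ and (\ref{quad}), we obtain
\[
(1+o(1))H\ge\frac1C\sum_{j\le q}G_jh_j^2\ge(2-o(1))\sum_{j\le q}(G_j-G_{j+1})d_j-e^{\bar s}I .
\]
The last sum equals $\int_0^{\bar s}(G_{j(s)}-G_{q+1})_+\,ds$, which is at least $I-\bar sN^{-1/(4C)}$. Since $I\le\bar s=O(N^{-1/2})$, it follows that $H\ge I-o(N^{-1/2})$, that is,
\begin{equation}\label{step1}
\frac{\sqrt N\,H}{\mu}\ge\int_0^AG_{j(\mu z/\sqrt N)}\,dz-o(1).
\end{equation}

\emph{Step 2: a lower bound on the tail.} The argument is of Paley--Zygmund type. Let $T$ be a random index with law $p$. Write $j:=j(s)$, $Z(b):=\mathbb Ee^{b(T-j)}$, $b_1:=s/\alpha$ and $b_2:=s/\alpha^2$. The maximizing property of $j$ gives $\mathbb P(T-j\ge y)\le S_je^{-sy}$ for all real $y$. Hence
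\[
\mathbb E\min\{1,e^{b_1(T-j)}\}=\int_{-\infty}^0b_1e^{b_1y}\,\mathbb P(T-j\ge y)\,dy\le\frac{S_j}{1-\alpha}.
\]
The event $\{T<j\}$ thus contributes at most $\alpha S_j/(1-\alpha)$ to $Z(b_1)$. By H\"older's inequality, its complement contributes at most $S_j^{1-\alpha}Z(b_2)^\alpha$. As $S_j\le Z(b_2)$, these bounds give $(1-\alpha)Z(b_1)\le S_j^{1-\alpha}Z(b_2)^\alpha$, or
\begin{equation}\label{step2}
\ln S_{j(s)}\ge\frac{\ln(1-\alpha)}{1-\alpha}-Y,\qquad
Y:=\frac{\alpha\ln Z(b_2)-\ln Z(b_1)}{1-\alpha}.
\end{equation}

\emph{Step 3: averaging over $\mu$.} Let $\Lambda(\mu):=\ln\sum_iw_ie^{-\mu i}$ for real $\mu$. This function is convex and $-\Lambda'\in[1,N]$, so
\begin{equation}\label{budget}
\int_{\mathbb R}\Lambda''(\mu)\,d\mu\le N .
\end{equation}
Since $\Lambda''(\mu)$ is the variance of $T$, the law $p$ cannot be very wide for all $\mu$ at once. This use of the variance is borrowed from Rosenbloom's treatment of the maximum term of a power series \cite{Rosenbloom1962}.

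Taylor's formula gives
\[
\ln Z(b)=b(\mathbb ET-j)+\int_0^\infty(b-y)_+\Lambda''(\mu-y)\,dy .
\]
The linear terms cancel in $Y$, because $\alpha b_2=b_1$. For $s=\mu v$ with $v:=z/\sqrt N$ and $0<z\le A$, rescaling $y$ by $\mu$ gives
\[
Y=\mu^2\int_0^\infty\gamma(y)\,\Lambda''(\mu(1-y))\,dy,\qquad
\gamma(y):=\frac{(v/\alpha-\alpha y)_+-(v/\alpha-y)_+}{1-\alpha}.
\]
On $y\ge0$ the kernel $\gamma$ is nonnegative, vanishes beyond $v/\alpha^2$, and has integral $v^2/(2\alpha^3)$.

Let $\Delta:=1/\mu_0-1/\mu_1$, and let $\langle\cdot\rangle$ denote the average over $\mu\in[\mu_0,\mu_1]$ with probability density $1/(\Delta\mu^2)$. By (\ref{budget}), uniformly in $z\le A$,
\[
\langle Y\rangle\le\frac1\Delta\int_0^{v/\alpha^2}\gamma(y)\frac{N}{1-y}\,dy=(1+o(1))\frac{z^2}{2\alpha^3\Delta}.
\]
Average (\ref{LH}) and (\ref{step1}) over $\mu$, insert (\ref{step2}), and use Jensen's inequality $\langle e^{-Y/C}\rangle\ge e^{-\langle Y\rangle/C}$. The result is
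\[
\liminf\sqrt N\,\mathcal L(w)\ge\frac DC\,(1-\alpha)^{\frac1{C(1-\alpha)}}\int_0^A\exp\Bigl(-\frac{z^2}{2\alpha^3\Delta C}\Bigr)dz .
\]
As $A\to\infty$, the integral tends to $\alpha^{3/2}\sqrt{\pi\Delta C/2}$. Since $\mu_0\Delta=1-\mu_0/\mu_1$, taking the supremum over $\alpha$ proves (\ref{mmlow}). $\hfill\Box$

\begin{rem}[Other profiles]\label{remother}
Let $C>1$. By (\ref{elem}) and Lemma \ref{lemlow}, the worst-case rate can be close to $\sigma$ only if $\max_jp_j$ is small.
\begin{enumerate}
\item If $w$ is constant on each of two consecutive blocks, one block carries at least half of $p$, so $\max_jp_j\ge(1-\sigma)/2$. This covers uniform weights, a weight on the last stage and a weighted final block.
\item For $w_i=a^i$, one has $\max_jp_j\ge1-\min\{a\sigma,1/(a\sigma)\}$. The ratio must therefore be matched to $\sigma$.
\item If $N$ is fixed and $m\to\infty$, as in \cite{Alamir2018}, then $H\to1$ and $R(w^{m,N})\to C\sigma$, which is the value for $N=1$. When $C\sigma>1$, this tuning destabilizes the plant of Lemma \ref{lemlow}. That plant does not meet the assumptions of \cite{Alamir2018}.
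\end{enumerate}
\end{rem}

\begin{rem}[The price of not knowing the rate]
The order $1/\sqrt N$ in (\ref{mmlow}) is caused by the uncertainty on $\sigma$. If $(C,\sigma)$ is known, choose $w$ so that $F_j=((N+1-j)/N)^2$. Then $t_j$ increases and $t_j\le2/(N+1-j)$. Hence $h_j=Ct_j/(1+Dt_j)$ increases as well, and $H\le C\sum_jF_jt_j^2\le4C/N$. Under a global controllability bound, Lemma \ref{lemup} then gives a loss of only $O(1/N)$.
\end{rem}

\begin{rem}[Scope]
The results concern the exponential rate and assume that (\ref{cost}) is solved globally. They do not guarantee a small transient, since the factor $W/w_1$ in (\ref{prefactor}) grows like $m!/\mu^{m+1}$. The lower bounds are worst-case statements over continuous plants, and the loss may be smaller on narrower classes such as linear systems.
\end{rem}

\section{Conclusion}
Under local exponential controllability and approximate reachability, the weights $(i/N)^m$ with $1\ll m\ll N$ bring the decay rate of MPC arbitrarily close to the best rate of the plant. This requires neither a terminal ingredient nor an estimate of that rate. Under a global controllability bound with overshoot $C>1$ and an uncertain exponent, their worst-case loss has the smallest order that any positive profile can achieve, and the constant is optimal in the limit of large overshoots and wide ranges of exponents. The exact optimal constant for a fixed overshoot is not determined here.

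\end{document}
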